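# Competitive Strategy Improvement for Controlled Linear Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Controlled Linear Programming Problem (CLPP) of Björklund, Svensson, and Vorobyov, a controller selects constraints $x_i\le p(x)+w$, with $p$ having nonnegative coefficients, so as to maximize $\sum x_i$. We ask whether one switching policy can be *competitive*, that is, fast on every instance on which some sequence of switches is short.

We show that it can, up to a quasi-polynomial factor. Consider a rational instance of length $L$ in which every admissible strategy has a finite value. If some $k$ improvement steps, multiple or interior-point, lead from the initial strategy to a certain value, then our deterministic policy reaches at least that value in time $k\cdot2^{O(\log^2L)}$. It makes single attractive or flat switches, is not told $k$, and needs no discounting or strong boundedness.

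The method also yields a sandwich theorem. Suppose an instance is feasible and its value stays finite when the environment has to choose its strategy first. In time $2^{O(\log^2L)}$ we compute a number between the values for the two orders of play, although each of them is NP-hard. In particular, we solve every instance on which the two values are finite and equal.

## Contents

1. Introduction
2. The Controlled Linear Programming Problem
3. The Labeling Procedure
4. Labels Yield Feasible Paths
5. Labels Follow a Hidden Segment
6. Learning the Slopes
7. Competitiveness and the Order of Play
8. Conclusions

## 1 Introduction

The CLPP [3] puts mean payoff, discounted, and simple stochastic games into one framework, with one generic algorithm: make attractive switches for as long as possible. It also goes beyond these games, because its coefficients may add up to more than one. A small example shows the effect.

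**An Expanding System.** Let the controller choose between $x\le0$ and $x\le y$, and let $y\le2x-1$ and $y\le2$ be compulsory. The first choice gives $(0,-1)$ and has no attractive switch. The second gives $(2,2)$. The feasible region has two components, and switching never leaves the one in which it starts.

Even the best point of that component is coNP-hard to compute (Section 7.3), so we cannot expect a policy that is always fast. But policies can be compared instance by instance. Suppose somebody who knows the answer can get there in $k$ steps. Can we get there almost as quickly? In a discounted game with $n$ variables, $n$ switches always suffice, while standard policies may take exponentially many [7]. So the question includes solving games quickly, and it still makes sense when there is no discounting at all.

We give a positive answer with a quasi-polynomial overhead (Theorem 2.2). The policy competes even with sequences of the interior-point switches of [3, Section 5.2].

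A second question concerns the order of play. The coNP certificates proposed in [3, Section 7] are strategies of the environment. Such a certificate is tight only if the environment loses nothing by moving first, as in the example, where it can commit to $y\le2$. Is this minimax equality enough to make an instance easy? We show that it gives a quasi-polynomial algorithm (Theorem 2.3).

Both results come from following a feasible segment whose direction is unknown and may matter to exponential precision. The ratio of two coordinates of this direction is the slope of a line in the plane. Since two lines cross only once, such slopes can be guessed *without any feedback*, with errors in few places. The guesses for different pairs may contradict each other. Our recursion either averages them into a better direction, or finds a substantially smaller set containing all the coordinates that currently matter.

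**Games and Fixed Points.** Mean payoff and turn-based stochastic games were recently solved in quasi-polynomial and then in polynomial time [11, 12]; see also [6]. Those algorithms use nonexpansiveness in the maximum norm, which general CLPPs lack. Chatterjee et al. [4] place min-max linear equations in UP ∩ coUP under a halting condition on *all* strategies. Some fixed point of a monotone map on a grid can now be found in quasi-polynomial time [15], but it need be neither reachable by switches nor optimal. The ascent considered here is known in program analysis as max-policy iteration [8, 10], where the general bound on its length is the number of policies.

**Novelty.** We know of no earlier competitive bound or sandwich theorem for these systems. The skeleton of our recursion (two mass vectors, two passes, a half-scale call, and a reweighted call) comes from the quasi-polynomial mean payoff algorithm [11]; we prove everything we need about it. The reweighting of lines follows Chazelle and Welzl [5]. The new ingredients are the realignment of an unknown direction inside the recursion, its learning without feedback, and the conversion of the outcome into switches. We do not improve on [12] for the games themselves.

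## 2 The Controlled Linear Programming Problem

In this section we fix the terminology and state the results.

### 2.1 Terminology and Notation

A system $S$ has $n$ variables, rational data, and bit length $L$. Each variable $x_i$ has one or more constraints $x_i\le p_i^j(x)+w_i^j$, where $p_i^j$ is linear with nonnegative coefficients. A strategy $\sigma$ of the controller keeps one constraint for each *controlled* variable, and all constraints of the other variables. This gives a system $S(\sigma)$ with solution set $P_\sigma$. The strategy is *admissible* if $P_\sigma\ne\emptyset$. We write $opt$ for the supremum of $\sum x_i$ over a system.

Let $F_i(x)$ be the maximum of the right-hand sides for $x_i$ if it is controlled, and their minimum otherwise. The *feasible region* is
$$\mathcal F=\{x: x\le F(x)\}=\bigcup_\sigma P_\sigma .$$
Both $\mathcal F$ and each $P_\sigma$ are closed under the coordinatewise maximum $\vee$. Call $S$ *bounded* if every admissible $\sigma$ has a finite optimum. Then $P_\sigma$ has a greatest point $x^\sigma$, at which the selected constraints are tight.

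### 2.2 Safe Switches

A switch replaces one selected constraint. Call it *safe* if $x^\sigma$ satisfies the new constraint. In the language of [3], it is *attractive* if the inequality is strict and *flat* otherwise. Safe switches never decrease $x^\sigma$, and attractive ones increase it.

**Lemma 2.1** *Let $S$ be bounded, let $\sigma$ be admissible, and let $P_{\sigma'}$ contain a point $z\le x^\sigma$. Make safe switches to constraints of $\sigma'$ for as long as possible. After at most $n$ switches the current optimum is at least $x^{\sigma'}$.*

**Proof.** Every switch increases the agreement with $\sigma'$. Let $\sigma$ now denote the final strategy, and suppose $x^{\sigma'}\not\le x^\sigma$. Put $z_\theta=z+\theta(x^{\sigma'}-z)$, and take the largest $\theta<1$ with $z_\theta\le x^\sigma$. For $\theta'$ slightly above $\theta$, let $J\neq\emptyset$ be the set of coordinates where $z_{\theta'}$ exceeds $x^\sigma$.

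On $J$ the vectors $z_\theta$ and $x^\sigma$ coincide. By monotonicity, $x^\sigma$ satisfies the constraints that $\sigma'$ selects on $J$, so $\sigma$ and $\sigma'$ agree there. Then $x^\sigma\vee z_{\theta'}\in P_\sigma$, a contradiction. □

### 2.3 Main Theorems

**Theorem 2.2 (Competitive Policy)** *There is a deterministic policy making single safe switches with the following properties. Let $S$ be bounded and let the initial strategy $\sigma_0$ be admissible.*

1. *If a polygonal path in $\mathcal F$ with $k\ge1$ segments joins $x^{\sigma_0}$ to $y$, then within time $k\cdot2^{O(\log^2L)}$ the policy reaches a strategy $\sigma$ with $x^\sigma\ge y$.*
2. *It halts at the greatest point of the component of $\mathcal F$ containing $x^{\sigma_0}$. The time bound of part 1 applies to halting, with this point as $y$.*

**Remark.** A multiple or interior-point attractive switch leads to a linear program whose solution set lies in $\mathcal F$ and contains both the old and the new optimum. So $k$ such steps trace a path with $k$ segments. By Lemma 2.1, a strategy without safe switches is at the top of its component. Hence, when no flat switches occur, all the policies of [3] end at the point in part 2. □

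A strategy $\tau$ of the environment keeps one constraint for each uncontrolled variable. With the convention that infeasible systems have value $-\infty$, put
$$\underline V=\max_\sigma opt(S(\sigma)),\qquad \overline V=\min_\tau\max_\sigma opt(S(\sigma,\tau)).$$
Thus $\underline V$ is the CLPP optimum, and $\underline V\le\overline V$.

**Theorem 2.3 (Sandwich)** *If $S$ has an admissible strategy and $\overline V<\infty$, then a rational number $V$ with $\underline V\le V\le\overline V$ can be computed in time $2^{O(\log^2L)}$. If $\underline V=\overline V$, an optimal controller strategy is found as well.*

Both theorems follow from the next one, which is proved in Sections 3–6. A *min-max map* has each coordinate given by a formula in $\min$ and $\max$ over affine functions with nonnegative rational coefficients.

**Theorem 2.4 (Path Theorem)** *Let $U\ge2$ and $\eta\le1$ be powers of two. Let $G$ be a min-max map whose affine functions have coefficient sums at most $U$. Let $p^0\in[-U,U]^n$ be rational with $p^0\le G(p^0)$, and let $L$ be the length of these data.*

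*In time $2^{O(\log^2L)}$ one can compute a polygonal path in $\{x:x\le G(x)\}$ from $p^0$ to a point $p^+\ge p^0$, such that $p^+\ge b$ whenever*
$$a,b\in[-U,U]^n,\qquad a\le p^0,\qquad x+2\eta\mathbf 1\le G(x)\ \text{ for all }x\text{ on the segment }[a,b].\tag{1}$$
*The coordinates of $p^+-p^0$ are dyadic numbers with $O(\log(U/\eta))$ bits.*

## 3 The Labeling Procedure

The algorithm works in rounds and maintains a point $p$ with $p^0\le p\le G(p)$. In each round a recursive procedure decides which coordinates to raise, and by how much.

Replace $G$ by $\min(G,(U+2)\mathbf 1)$. This preserves the hypotheses and keeps $p$ bounded. Put
$$\epsilon=\frac1{2000},\qquad t_*=\frac{\eta}{8U^2},\qquad \delta_0=\frac{t_*}{64},\qquad D_0=\frac{\eta}{32U}.$$

### 3.1 Copies and Frames

Choose $O(L)$ dyadic *base slopes* in $[\delta_0\eta/U,\,4U]$, so that every number in this interval is within a factor $\exp(\epsilon)$ of one of them. A *copy* $u$ consists of a variable $i(u)$ and a base slope $\bar s_u$. There are $N=O(nL)$ copies.

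A *frame* $(c,s)$ assigns to every copy a position $c_u$ and a slope $s_u>0$. It defines the curve
$$\phi_i(z)=\max_{i(u)=i}(c_u+zs_u).$$
To *move* $u$ by $h$ means to replace $c_u$ by $c_u+hs_u$. The *initial frame* of a round has $c_u=p_{i(u)}$ and $s_u=\bar s_u$.

### 3.2 The Recursion

The procedure $\mathrm{Label}(c,s,D,\alpha,\beta,V)$ returns a set of copies. Its arguments are a frame, a scale $D$, positive *masses* $\alpha_u,\beta_u$ whose product does not depend on $u$, and a nonempty set $V$ of copies. We write $\alpha(W)=\sum_{u\in W}\alpha_u$, and similarly for $\beta$.

The procedure consults an *adviser*, which returns rational numbers and is specified in Section 6. Until then the advice may be arbitrary. Put $d=D/128$.

**Algorithm 1:** $\mathrm{Label}(c,s,D,\alpha,\beta,V)$

1. If $\alpha_u\beta_u>1$, return $\{u:\alpha_u>1\}$.
2. If $D\le D_0$, return the copies $r$ that pass the *test*
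$$G_{i(r)}(\phi(z))\ge c_r+zs_r+\eta/2\quad\text{for all }|z|\le20 .$$
3. For all $r,u\in V$, obtain advice $\Delta_{ru}$ and clip it to $[-2\epsilon D,2\epsilon D]$. For $r,r'\in V$ put
$$V_{rr'}=\{u\in V:|\Delta_{ru}-\Delta_{r'u}-\Delta_{rr'}|\le3\epsilon^2D\}.$$
Let $R_0$ be the union of $\mathrm{Label}(c,s,D,\alpha,\beta,V_{rr'})$ over all pairs with $0<|V_{rr'}|\le(1-\epsilon)|V|$.
4. *Realignment.* For $r\in V$, let $\kappa_r$ be the mean of $\Delta_{ru}$ over $u\in V$, and choose a dyadic $s'_r$ with $|\ln(s'_r/s_r)+\kappa_r|\le\epsilon^2D$. Outside $V$ put $s'_r=s_r$. Start a *working frame* at $(c,s')$.
5. *Upward pass.* Call Label on the working frame with $(d,\alpha,\frac87\beta,V)$. Move by $d/2$ every returned copy that has so far risen by less than $4D$. Repeat until nothing moves. Let $R^\uparrow$ be the copies that rose by more than $2D$.
6. *Downward pass.* Call Label on the working frame with $(d,\frac87\alpha,\beta,V)$. Move by $-d/2$ every copy not returned that has so far descended by less than $8D$. Repeat until nothing moves. Let $R^\downarrow$ be the copies that descended by more than $6D$.
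7. Let $T$ be the result of Label on the working frame with $(D/2,\alpha,\beta,V)$.
8. Put $(\alpha'_u,\beta'_u)=(4\alpha_u,\beta_u/2)$ on $T$, and $(\alpha'_u,\beta'_u)=(\alpha_u/2,4\beta_u)$ elsewhere. Let $R_1=\mathrm{Label}(c,s,D,\alpha',\beta',V)$, on the *incoming* frame.
9. Return $R_0\cup\big((R_1\cup R^\uparrow)\setminus R^\downarrow\big)$.

Rises and descents are the sums of the amounts $|h|$ within the respective pass. A round starts with the *top call*, which uses the initial frame, $D=1$, $\alpha_u=\beta_u=1/N$, and the set of all copies. All slopes are taken from one dyadic grid with $O(\log(U/\eta))$ bits. The test takes polynomial time, since both of its sides are piecewise linear in $z$ with polynomially many pieces.

**Lemma 3.1** *A round makes at most $Q=2^{O(\log^2L)}$ calls. In every frame of the round, the net move of each copy since the initial frame is at most $16$ in absolute value, and*
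$$|\ln(s_u/\bar s_u)|\le6\epsilon,\qquad s_u\le5U,\qquad |c_u-p_{i(u)}|\le17s_u.\tag{2}$$

**Proof.** Each pass makes $O(N)$ calls, so a call has $O(N^2)$ children. The child in Step 7 halves $D$, which can happen $O(L)$ times along a branch. Every other child multiplies $\alpha_u\beta_u$ by at least $8/7$, or $|V|$ by at most $1-\epsilon$. This can happen $O(\log N)$ times. Hence there are $(NL)^{O(\log N)}$ calls.

A call changes $\ln s_u$ by at most $3\epsilon D$ and makes a net move in $[-8D,4D]$. Only children of scale at most $D/2$ inherit these changes. Summing the geometric series gives the remaining claims. □

In the next two sections we attach *heights* to copies. For a height vector $A$, the *gap* of $u$ is $A_u-\min A$. The *window* $W_A(h)$ is the set of copies with gap at most $h$.

## 4 Labels Yield Feasible Paths

Here we show that, whatever the advice, every copy returned by the top call can be raised by its base slope along a feasible path.

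### 4.1 Tracks and Heights

Fix a completed top call. The initial frame, and every execution of Step 4, creates one *track* for each copy. A copy stays on its track when it moves. Give each track $k$ an unknown $\omega_k$. In any frame, define the height $A_u$ as the unknown of the track of $u$, minus the net move of $u$ since that track was created. Impose the following constraints.

- **(A0)** In the initial frame, $A_u\ge0$.
- **(A1)** The heights of a copy just before and just after a realignment at scale $D$ differ by at most $D/4$.
- **(A2)** If $r$ passes a test at scale $D$, then $A_r\ge\min(20,\min A)+2D$ in that frame.

Reading (A1) as two inequalities, every constraint bounds one unknown from below by a monotone function of the unknowns.

There is a solution with initial heights $38$ and no change at realignments. Its heights lie in $[22,54]$ by Lemma 3.1. The solution set is closed, bounded below, and closed under minima. So there is a least solution, which we fix. All its heights are at most $54$, and every unknown has a tight lower-bound constraint.

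This solution can be computed in time polynomial in $Q$ and $L$. Indeed, feasibility of constraints $\omega_k\ge\min_j(\omega_j+w_j)$ reduces in polynomial time to mean payoff games [9]. These games are solvable in polynomial time ([12, Theorem 11]; [6, Theorem 1]). An extra variable representing zero expresses constants and upper bounds. Rounding down preserves solutions, so the least one lies on the dyadic grid of the constants, and bisection finds it.

### 4.2 Low Copies Are Not Returned

**Lemma 4.1** *Suppose some initial height is at most $1$. Then every call with $\alpha(W_A(64D))\le1$ returns a set disjoint from $W_A(D)$. Both windows refer to the incoming frame.*

**Proof.** We use induction on the tree of calls. Write $W=W_A(64D)$ and $W_1=W_A(D)$.

In Step 1, the members of $W$ have $\alpha_u\le1$ and are not returned. For Step 2, note that $\min A\le1+16+\frac12<20$ in every frame. By (A2), a copy passing the test has gap at least $2D$.

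Now consider the general case. By induction, $R_0$ misses $W_1$. Steps 4–6 change any gap by at most $12.5D$, so $W_A(32D)\subseteq W$ in every working frame. Thus the induction hypothesis applies to the calls in Steps 5 and 7.

After the realignment, the members of $W_1$ have gaps at most $1.5D$. The upward pass never moves a copy of gap at most $d$, and it lowers other heights by $d/2$ at a time. Hence $\min A$ does not change. The members of $W_1$ rise by at most $1.5D$, so they avoid $R^\uparrow$, and their gaps stay at most $1.5D$.

Let $K=W_A(64d)$ at the end of the downward pass. There are two cases.

*Case $\alpha(K)\le7/8$.* The last call of the pass does not return a copy of minimal height. That copy did not move, so it has already descended by $8D$. Hence $\min A$ has grown by at least $8D$ during the pass. Every member of $W_1$ has therefore descended by at least $6.5D$, and $W_1\subseteq R^\downarrow$.

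*Case $\alpha(K)>7/8$.* Since $64d=D/2$, the set $T$ misses $K\subseteq W$. So $\alpha(W\cap T)<1/8$, and $\alpha'(W)\le\frac12+\frac48=1$. By induction, $R_1$ misses $W_1$.

In both cases the returned set misses $W_1$. □

Consequently, every copy returned by the top call has initial height greater than $1$. Indeed, by (A0), a copy of height at most $1$ belongs to $W_A(1)$, and the total mass is $1$.

### 4.3 The Path

For a track $k$ of a copy $u$, the quantity
$$\pi_k(\theta)=c_u+(A_u-\theta)s_u$$
is the same in all frames using that track. Let $x_i(\theta)$ be the maximum of $p_i$ and of $\pi_k(\theta)$ over all tracks of copies of variable $i$.

**Lemma 4.2** *As $\theta$ decreases from $71$ to $0$, the point $x(\theta)$ traces a polygonal path with $O(NQ)$ segments in $\{x:x\le G(x)\}$. The path starts at $p$. Its end satisfies $x_{i(u)}(0)\ge p_{i(u)}+\bar s_u$ for every copy $u$ returned by the top call.*

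**Proof.** Each coordinate is a maximum of affine functions, which bounds the number of segments. We have $x(71)=p$ by (2) and $A_u\le54$. The claim about the end follows from the consequence of Lemma 4.1 just noted.

It remains to prove feasibility. If $x_i(\theta)=p_i$, then $p_i\le G_i(p)\le G_i(x(\theta))$. Otherwise, take a track $k$ attaining $x_i(\theta)>p_i$, and a tight lower-bound constraint for $\omega_k$. In the frame of this constraint, let $r$ be the copy on $k$. By (2),
$$-17<A_r-\theta\le54 .$$

The constraint is not (A0), which would give $\pi_k(\theta)\le p_i$.

Nor is it (A1). In that case the other track $k'$ has the same position, height $A_r+D/4$, and a slope $s'$ with $|s'-s_r|\le4\epsilon Ds_r$. Then
$$\pi_{k'}(\theta)-\pi_k(\theta)\ge\tfrac D4s'-54\cdot4\epsilon Ds_r>0,$$
contrary to the choice of $k$.

So the constraint is (A2). Put $z=A_r-2D-\theta=\min(20,\min A)-\theta$. Then $|z|\le20$ and $x(\theta)\ge\phi(z)$. Since $2Ds_r\le\eta/2$, the test gives
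$$G_i(x(\theta))\ge c_r+zs_r+\eta/2\ge\pi_k(\theta).\qquad\square$$

We can now define a **round**. It has three steps:

1. Make the top call.
2. Replace $p$ by $x(0)$.
3. Make a *small step*: replace $p$ by the greatest point of $p+\frac\eta2\mathbb Z^n$ that is at most $G(p)$.

The segment of the small step is feasible by monotonicity. In all rounds, $p-p^0$ stays on one dyadic grid with $O(\log(U/\eta))$ bits.

## 5 Labels Follow a Hidden Segment

We next show that a round with good advice makes progress along any segment satisfying (1). The segment is used only in the analysis.

### 5.1 The Front

We may assume $a\le b$. Otherwise replace $b$ by $a\vee b$: every point of the new segment is the maximum of two points of the old one, so (1) persists.

Put $\eta'=\eta/(2U)$ and
$$v=b-a+2\eta'\mathbf 1,\qquad \ell(t)=a-\eta'\mathbf 1+tv .$$
Then $\eta/U\le v_i\le4U$. Each $\ell(t)$ with $0\le t\le1$ is within $\eta'$ of $[a,b]$ in the maximum norm. Hence
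$$G(\ell(t))\ge\ell(t)+\eta\mathbf 1\qquad(0\le t\le1).\tag{3}$$

The *front* of $p$ is the largest $t$ with $\ell(t)\le p$. Initially it is at least $t_*$. Once it reaches $1-t_*$, we have $p\ge b$. Until then, by (3), the small step advances it by at least $\eta/(8U)\ge\delta_0$.

Fix a round starting with front $t$, and a power of two $\delta$ with
$$\delta_0\le\delta\le\min(t,1-t)/64.\tag{4}$$
For each variable $i$, choose one copy whose base slope is within a factor $\exp(\epsilon)$ of $\delta v_i$. The choice depends on $\delta$ but not on the round. Let $H$ be the set of these copies. For $u\in H$ with $i=i(u)$, define in every frame
$$B_u=\frac{c_u-\ell_i(0)}{\delta v_i},\qquad \lambda_u=\frac{s_u}{\delta v_i},\qquad e_u=\ln\lambda_u .$$
Gaps $\gamma_u=B_u-\min B$ and windows $W_B$ are taken within $H$.

Moving $u$ by $h$ adds $\lambda_uh$ to $B_u$, and a realignment leaves $B_u$ unchanged. By Lemma 3.1,
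$$0.99\le\lambda_u\le1.01,\qquad |\min B-t/\delta|\le17.\tag{5}$$

**Definition 5.1** *The round is* well advised at $\delta$ *if, in every call, all advice requested for $r,u\in W_B(64D)$ is within $\epsilon^2D$ of $e_r-e_u$.*

### 5.2 Low Copies Are Returned

**Lemma 5.2** *Let the round be well advised at $\delta$. Consider a call with $W_B(64D)\subseteq V$ and $\beta(W_B(64D))\le1$. Suppose that for some real $g$,*
$$|e_u-g|\le\epsilon\big(D+\max(0,\gamma_u-64D)\big)\qquad\text{for all }u\in H.\tag{6}$$
*Then the call returns every member of $W_B(D)$.*

**Proof.** We again use induction. Write $W=W_B(64D)$ and $W_1=W_B(D)$ for the windows of the incoming frame. In Step 1, the members of $W$ have $\beta_u\le1$, hence $\alpha_u>1$, and are returned.

*The test.* Let $r\in W_1$, $i=i(r)$, and $|z|\le20$. By (5) and (6), for every $u\in H$,
$$|z|\,|\lambda_u-\lambda_r|\le2D+\gamma_u .$$
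Also $B_u\ge B_r-D+\gamma_u$. Therefore
$$B_u+z\lambda_u\ge\theta:=B_r+z\lambda_r-3D ,$$
which gives $\phi(z)\ge\ell(\delta\theta)$. By (4) and (5), $\delta\theta\in[0,1]$. Now (3) yields
$$G_i(\phi(z))\ge\ell_i(\delta\theta)+\eta=c_r+zs_r-3D\delta v_i+\eta\ge c_r+zs_r+\eta/2 .$$
So $r$ passes the test.

*The realignment.* For $r,u\in W$, (6) gives $|e_r-e_u|\le2\epsilon D$. So clipping does not harm the advice, and $W\subseteq V_{rr'}$ for all $r,r'\in W$. If one of these sets has size at most $(1-\epsilon)|V|$, then $W_1\subseteq R_0$ by induction, and we are done.

Otherwise, take $r,r'\in W$ and average $\Delta_{ru}-\Delta_{r'u}-\Delta_{rr'}$ over $u\in V$. All but an $\epsilon$ fraction of the terms have absolute value at most $3\epsilon^2D$, and the rest at most $6\epsilon D$. Hence
$$|\kappa_r-\kappa_{r'}-\Delta_{rr'}|\le9\epsilon^2D .$$
Adding the error of $\Delta_{rr'}$ and two rounding errors, we see that the new values $e'$ satisfy
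$$|e'_r-e'_{r'}|\le12\epsilon^2D\le\epsilon d .$$

Take $g'=e'_r$ for some $r\in W$. Since $|e'_u-e_u|\le3\epsilon D$ for all $u\in H$, we have $|g'-g|\le4\epsilon D$. Thus
$$|e'_u-g'|\le\epsilon d\quad(u\in W),\qquad |e'_u-g'|\le\epsilon(\gamma_u-56D)\quad(u\in H\setminus W).\tag{7}$$

The passes change any gap by at most $14D$. Consider a child call on a working frame, with scale $D'\in\{d,D/2\}$ and gaps $\gamma'$. Then $\gamma'_u-64D'\ge\gamma_u-46D$. So the window $W_B(64D')$ of the child lies in $W$, and (7) implies (6) for the child, with $g'$ in place of $g$.

The induction hypothesis therefore applies in Steps 6 and 7. It also applies in Step 5 whenever the current window $W_B(64d)$ has $\beta$-mass at most $7/8$.

*The passes.* After the upward pass, the members of $W_1$ have gaps at most $D+4.04D$. The downward pass never moves a copy of gap at most $d$, and it lowers other heights by less than $d$ at a time. So it preserves $\min B$ and increases no gap. The members of $W_1$ descend by at most $5.04D/0.99<6D$, and hence avoid $R^\downarrow$.

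Let $K=W_B(64d)$ at the end of the upward pass.

*Case $\beta(K)\le7/8$.* The last call of that pass returns a copy of minimal height. That copy did not move, so it has already risen by $4D$. Hence $\min B$ has grown by at least $3.96D$. Every member of $W_1$ has then risen by at least $2.96D/1.01>2D$, and $W_1\subseteq R^\uparrow$.

*Case $\beta(K)>7/8$.* After the downward pass we still have $K\subseteq W_B(D/2)$, so $K\subseteq T$. Thus $\beta(W\setminus T)<1/8$ and $\beta'(W)\le1$. By induction, $W_1\subseteq R_1$.

In both cases $W_1$ is returned. □

**Corollary 5.3** *A round that is well advised at some $\delta$ satisfying (4) advances the front by at least $\delta/2$.*

**Proof.** The top call satisfies the hypotheses of Lemma 5.2 with $g=0$. If the copy $u\in H$ of variable $i$ has gap at most $1$, then by Lemma 4.2, $p_i$ increases by at least $\bar s_u\ge\delta v_i/2$. All other variables already exceed $\ell_i(t+\delta)$. □

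## 6 Learning the Slopes

It remains to supply advice that is rarely wrong. The adviser is never told whether it was right.

### 6.1 Lines in the Plane

Let $\Gamma$ be the set of lines $Y=mX+h$ whose parameters $(m,h)$ range over a finite rectangular rational grid. Fix rationals $w>0$ and $K\ge1$. A *learner* receives points one at a time and answers each with a slope.

A line is *near* $(X,Y)$ if $|Y-mX-h|\le w$. The learner *misses* the line at that point if the line is near and the answer differs from $m$ by more than $w/K$. The *cell* of the point is $\lfloor X\rfloor$.

**Lemma 6.1** *For every rational $\rho\in(0,1)$ there is a deterministic learner such that, on any sequence of $T$ points, each line of $\Gamma$ is missed in at most*
$$5\rho T+O\big(K\rho^{-3}(1+\log|\Gamma|)\big)$$
*different cells. It runs in time polynomial in $T$, $K$, $1/\rho$, and the bit length of the data.*

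**Proof.** Process the points in batches of $J=\lceil(4K+2)/\rho^3\rceil$. Keep weights on the lines, initially $1$, and regard them as a probability distribution that is fixed during each batch. Answer with a weighted median of the slopes of the near lines, or with any slope of the grid if there are none.

Suppose the lines missed at $(X,Y)$ have probability more than $2\rho$. Then there are two sets of near lines, each of probability more than $\rho$, whose slopes are separated by more than $w/K$. A line from the first set crosses a line from the second within horizontal distance $2K$ of $X$. So two independent random lines cross, in a single point, above the interval
$$[\lfloor X\rfloor-2K,\ \lfloor X\rfloor+2K+1]$$
with probability more than $\rho^2$. Every abscissa lies in at most $4K+2$ such intervals. Hence this situation occurs in at most $(4K+2)/\rho^2\le\rho J$ cells.

Let $M$ be the number of cells in which a line is missed during the batch. Its expectation is at most $\rho J+2\rho J$. After the batch, multiply the weight of each line by $1+M/J\ge2^{M/J}$. The total weight grows by a factor of at most $1+3\rho\le2^{5\rho}$.

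Comparing the weight of one line with the total shows that its values of $M$ sum to at most $J\log_2|\Gamma|+5\rho T$. An unfinished batch adds at most $J$.

For the running time, note that the weights are constant on the faces of an arrangement of $O(T)$ lines in the $(m,h)$-plane. Grid points in a rational polygon can be counted in polynomial time [1]. So the median can be found by bisection. □

### 6.2 The Adviser

Keep one learner for each ordered pair $(r,u)$ of copies and each scale $D>D_0$. The learners persist from round to round. Give them $w=66D$ and $K=264/\epsilon^2$.

To produce $\Delta_{ru}$, send the point
$$(X,Y)=(c_r/\bar s_r,\ c_u/\bar s_u)$$
to the learner. If its answer is $\hat m$, return
$$\ln\hat m+\ln(s_r/\bar s_r)-\ln(s_u/\bar s_u),$$
computed to within $\epsilon^2D/4$.

All queried points have coordinates bounded by some $M_0=2^{O(L)}$. Take for $\Gamma$ a grid with slopes in $[1/2,2]$ and $\log|\Gamma|=O(L)$. Choose it so that any line with slope in $[1/2,2]$ that is near a possible query is approximated by a grid line to within $\epsilon^2D_0/8$, both in slope and in height over $|X|\le M_0$.

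Fix $\delta$ and $r,u\in H$, and let $\bar\lambda$ be the value of $\lambda$ in the initial frame. In the coordinates $(X,Y)$, the line $\ell$ projects to a line of slope $m=\bar\lambda_r/\bar\lambda_u$, which does not depend on the round. Moreover,
$$e_r-e_u=\ln m+\ln(s_r/\bar s_r)-\ln(s_u/\bar s_u).$$

If $r,u\in W_B(64D)$, the query is at vertical distance $|B_r-B_u|/\bar\lambda_u\le65D$ from the projected line. So the approximating grid line is near the query. Unless that grid line is missed, the error of the advice is at most
$$2\left(\tfrac14+\tfrac18\right)\epsilon^2D+\tfrac14\epsilon^2D=\epsilon^2D .$$

Finally, $X$ equals $B_r/\bar\lambda_r$ plus a constant, and $|B_r-t/\delta|\le81$ by (5). So, for a given $\delta$ and learner, the cell of such a query confines the front $t$ to an interval of length $O(\delta)$.

### 6.3 Proof of Theorem 2.4

Suppose each of the first $T$ rounds starts with its front below $1-t_*$. We bound $T$.

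A round that is well advised at every $\delta$ satisfying (4) advances the front by at least $\min(t,1-t)/256$. There are $O(L)$ such rounds.

For any other round, take the least $\delta$ satisfying (4) at which it is not well advised. The round advances the front by at least $\delta/4$. This follows from Corollary 5.3 applied to $\delta/2$, or from the small step if $\delta=\delta_0$. Charge the round to $\delta$, to a learner that gave wrong advice, and to the cell of that query.

The rounds charged to one triple all start in an interval of length $O(\delta)$, and each advances the front by at least $\delta/4$. So there are $O(1)$ of them.

There are $O(L)$ values of $\delta$ and $O(N^2L)$ learners. Each learner receives at most $QT$ queries. For a given $\delta$ and learner, all charged cells are cells in which one fixed grid line is missed. Lemma 6.1 therefore gives
$$T\le O(L)+O(N^2L^2)\,\big(\rho QT+\rho^{-3}L\big).$$

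Take $1/\rho$ to be a sufficiently large constant times $N^2L^2Q$. Then $T\le(QL)^{O(1)}$, a bound that does not depend on $a$ and $b$. Run more rounds than this bound and concatenate their paths. The endpoint dominates every $b$ in (1), and the total time is $(QL)^{O(1)}=2^{O(\log^2L)}$. □

## 7 Competitiveness and the Order of Play

We use the standard size bounds for linear programming [13, Chapter 10]. Vertices and basic dual solutions have polynomial length. Also, an infeasible system stays infeasible when its right-hand sides are relaxed by $2^{-q}$, where $q$ is a suitable polynomial in its length.

### 7.1 Proof of Theorem 2.2

Call two strategies *neighbors* if their polyhedra intersect. A segment in $\mathcal F$ splits into $O(L^2)$ pieces, on each of which the order of the right-hand sides is constant. Each piece lies in one polyhedron $P_\sigma$. So a path with $k$ segments gives a sequence of $O(kL^2)$ strategies in which consecutive ones are neighbors.

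Choose $\eta$, of polynomial length, so that relaxation by $2\eta$ does not affect the feasibility of any system of the form
$$S(\sigma)\cup S(\sigma')\qquad\text{or}\qquad S(\sigma)\cup\{x\ge x^{\sigma'}\}.$$
Choose $U$, of polynomial length, bounding the coefficient sums and the coordinates of the greatest points of all nonempty sets $P_\sigma\cap P_{\sigma'}$. Put $G=F+2\eta\mathbf 1$.

A *stage* of the policy applies Theorem 2.4 with $p^0=x^\sigma$, where $\sigma$ is the current strategy. Split the resulting path into pieces as above. This gives strategies $\sigma=\sigma^0,\sigma^1,\dots,\sigma^m$ such that consecutive relaxed systems have a common solution. By the choice of $\eta$, consecutive strategies are neighbors.

Apply Lemma 2.1 to $\sigma^1,\dots,\sigma^m$ in turn. This makes at most $nm$ safe switches and ends with an optimum that is at least $x^{\sigma^m}$. The stage takes time $2^{O(\log^2L)}$.

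Suppose that $x^\sigma\ge x^{\sigma'}$ at the start of a stage, and that $\sigma''$ is a neighbor of $\sigma'$. Let $a$ be the greatest point of $P_{\sigma'}\cap P_{\sigma''}$, and let $b=x^{\sigma''}$. Then (1) holds, so $p^+\ge x^{\sigma''}$. Since $p^+$ solves the relaxation of $S(\sigma^m)$, the choice of $\eta$ gives $x^{\sigma^m}\ge x^{\sigma''}$.

Each stage thus gains one step along *every* sequence of neighbors, which proves part 1.

The policy halts after a stage that leaves the optimum unchanged. By the same argument and induction, that optimum dominates $x^{\sigma''}$ for every $\sigma''$ connected to $\sigma_0$ through neighbors. Safe switches stay in the component, so it is the greatest point of the component. Once this point is reached, one more stage halts the policy. This proves part 2. □

### 7.2 Proof of Theorem 2.3

The idea is that a strategy of the environment with a finite value provides a short path for a descent from above.

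Let $x^*$ be the greatest point of $\mathcal F$, and let $\tau$ attain $\overline V$. Let $F^\tau$ be the map of the system in which only the choices of $\tau$ remain for the uncontrolled variables.

By the size bounds, we can choose powers of two $M$ and $\xi<M^{-3}$, of polynomial length and without knowing $\tau$, with the following properties:

- The system $x\le F^\tau(x)+\xi\mathbf 1$ has a greatest solution $y$, and $\sum y_i\le\overline V+M\xi$.
- The coordinates of $x^*$ and $y$ are less than $M-1$ in absolute value.
- The numbers $\underline V$, $\overline V$, and $x_i^*$ have denominators at most $M$.

Maximality gives $y=F^\tau(y)+\xi\mathbf 1$. Put $E(x)=\min(M\mathbf 1,\,F(x)+\xi\mathbf 1)$.

**Lemma 7.1** *A path with at most $n$ segments joins $M\mathbf 1$ to $y$ inside $\{x\in[-M,M]^n:E(x)\le x\}$.*

**Proof.** Draw an arc $i\to j$ if $x_j$ has a positive coefficient in a constraint for $x_i$ that remains under $\tau$. Process the strongly connected components, each after all those to which it points. Processed coordinates are held at $y$, and those not yet reached are held at $M$.

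Consider a component $C$. For $v\ge0$ supported on $C$ and $i\in C$, let $\hat F_i(v)$ be the largest of the remaining linear parts $p_i^j(v)$. Apply Brouwer's theorem to the normalization of $v\mapsto v+\hat F(v)$. This gives $v\ne0$ and $\rho\ge0$ with $\hat F(v)=\rho v$ on $C$. Strong connectivity makes $v$ positive on $C$.

If $\rho>1$, then for large $t$ the point $y+tv$ solves $x\le F^\tau(x)+\xi\mathbf 1$, contrary to the maximality of $y$. So $\rho\le1$, and
$$F_i^\tau(y+tv)+\xi\le y_i+tv_i\qquad(i\in C,\ t\ge0).$$

Set $x_i=\min(M,y_i+tv_i)$ on $C$, and decrease $t$ from a large value to $0$. This takes at most $|C|$ segments. The inequality $E(x)\le x$ holds throughout, because $F\le F^\tau$, and because under $\tau$ neither $C$ nor the processed coordinates depend on the coordinates not yet reached. □

Apply Theorem 2.4 $n$ times in succession to
$$G(x)=-E(-x)+\tfrac\xi2\mathbf 1,$$
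with $\eta=\xi/4$ and a suitable $U\ge M$, starting at $-M\mathbf 1$. After reflection we obtain a path from $M\mathbf 1$ along which $E(x)\le x+\frac\xi2\mathbf 1$.

This path stays above $x^*$. Indeed, at a first contact in coordinate $i$ we would have $E_i(x)\ge x_i^*+\xi=x_i+\xi$. In particular, all the starting points lie in the required box. By Lemma 7.1, the final point $q$ satisfies $q\le y$. Hence
$$\underline V\le\sum q_i\le\overline V+M\xi .$$

Let $V$ be the largest fraction with denominator at most $M$ that does not exceed $\sum q_i$. It can be found by continued fractions. Distinct such fractions differ by at least $M^{-2}>M\xi$, so $\underline V\le V\le\overline V$.

If $\underline V=\overline V$, then $0\le q_i-x_i^*\le M\xi$, and the same rounding recovers $x^*$. Selecting the largest right-hand sides at $x^*$ gives an optimal strategy. □

### 7.3 Why the Theorems Take This Form

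The following observation is included for context. Unless NP has quasi-polynomial algorithms, it shows that $k$ cannot be dropped from Theorem 2.2, and that $V$ cannot be replaced by either endpoint in Theorem 2.3. The gadget combines the familiar sawtooth construction [14] with pseudo-complements in the spirit of [2].

**Proposition 7.2** *For systems with an admissible strategy and $\overline V<\infty$, computing $\underline V$ is NP-hard, computing $\overline V$ is NP-hard, and computing the greatest point of a given component is coNP-hard.*

**Proof.** Take a CNF formula with $m$ variables. Put $g_0=z$ and $g_{j+1}=|g_j|-2^{m-j-1}$. Solving backwards from $g_{m-1}=\pm1$ shows that every sign pattern of $g_0,\dots,g_{m-1}$ occurs for some $|z|<2^m$, with all $|g_j|\ge1$.

Let $h(z)$ be the formula evaluated with literals $\pm g_j$, $\max$ for disjunction, and $\min$ for conjunction. If the formula is unsatisfiable, then $h\le0$ everywhere. Otherwise $h(z)\ge1$ for some $|z|<2^m$.

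The quantities $a_j=z+g_j$ and $b_j=z-g_j$ satisfy $a_0=2z$, $b_0=0$, and
$$a_{j+1}=\max(a_j,b_j)-2^{m-j-1},\qquad b_{j+1}=\min(a_j,b_j)+2^{m-j-1}.$$
So both $z+h(z)$ and $z-h(z)$ are computed by acyclic monotone constraints. Add the constraint
$$z\le\max(-2^m,\min(2^m,f(z))).$$
With $f=z+h-1$, the optimal $z$ exceeds $-2^m$ exactly when the formula is satisfiable. With $f=z-h+\frac12$, the component of the solutions with $z=-2^m$ reaches $z=2^m$ exactly when it is unsatisfiable. In both cases, choosing the cap $2^m$ shows that $\overline V<\infty$.

For $\overline V$, take a digraph on $m$ vertices in which a vertex $t$ is reachable from all others, and put $x_t\le-1$. For $u\ne t$, let the controller choose between $x_u\le-2^m$ and $x_u\le y_u$. Add a compulsory constraint $y_u\le2x_{u'}$ for every arc $uu'$.

A strategy $\tau$ containing a cycle allows an unbounded value. Any other $\tau$ is a tree directed towards $t$, and the controller's best reply gives $x_u=y_u=-2^{\mathrm{depth}(u)}$. So $\overline V=3-2^{m+1}$ exactly when a Hamiltonian path ends at $t$. □

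These instances are univariate with integer coefficients. So, unless NP = coNP, Theorems 7.1 and 7.8 of [3] need an additional hypothesis such as $\underline V=\overline V$. We have not used those theorems.

## 8 Conclusions

For bounded controlled linear programs, one policy is within a quasi-polynomial factor of every improving sequence, pure or mixed. We close with some questions that this leaves open.

1. Can the factor be made polynomial, as it now can for games? One would have to combine slope learning with the search of [12], and avoid the branching in Step 3.
2. Theorem 2.3 solves the instances with $\underline V=\overline V$, but does not recognize them. How hard is recognition?
3. Our policy may use flat switches. On degenerate systems, can a policy restricted to attractive switches compete with sequences restricted in the same way?
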